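# How Close to the Boundary Must a Decision-Based Attack Query?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jordan and Wainwright suggested that HopSkipJumpAttack and similar attacks might be hindered by limiting queries near the decision boundary. We determine how many such queries are unavoidable. Consider a classifier on $\mathbb R^d$ whose normalized score has an $L$-Lipschitz gradient, and a monitor that silently counts queries with score in $[-\gamma,\gamma]$. The attacker knows a boundary point and the normal there to within $60^\circ$, and may make $N$ label queries. To estimate the normal with cosine $1-\varepsilon$, the optimal count is of order
$$d\,\min\Big\{\log\frac1\varepsilon,\ \log\Big(1+\beta^2+\frac{\beta}{\sqrt{\log(N/d)}}\Big)\Big\},\qquad \beta=\frac{\gamma L\sqrt d}{\varepsilon},$$
up to an additive one. This holds for large $d$, for $2^{-d}\le\varepsilon\le10^{-4}$, and for every $N$ above a constant multiple of $d\log(1/\varepsilon)$. The same formula governs finding a $(1+\varepsilon)$-optimal $\ell_2$ adversarial example when $L$ lies between $1/d$ and a small constant. Extra queries thus buy at most a factor of order $\sqrt{\log(N/d)}$, and they never remove the term $\beta^2$.

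## I. Introduction

A decision-based attack searches for an adversarial example using only the labels that a model returns. The known attacks of this kind work close to the decision boundary. HopSkipJumpAttack [1] locates the boundary by binary search and estimates the normal from random probes. The probes have radius $1/d$ times the current distortion, so all of them fall in a band of that order around the boundary.

This behavior suggests a defense. A model can compute its own confidence, count the low-confidence queries of each user, and close an account whose count grows too large. In their closing discussion, Chen, Jordan and Wainwright [1] name reliance on near-boundary queries as a weakness shared by all attacks known to them. They mention two countermeasures: limiting such queries, and answering them with an "unknown" label. They leave open whether a better attack could avoid the weakness.

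Bounds on the total number of queries do not answer this question. An attacker can probe over a wider region, randomize its distance to the boundary, and spend a huge number of harmless queries to avoid a few incriminating ones. We show that these devices help, and we find their limit up to constant factors.

Our contributions are as follows.

- We prove a lower bound on the number of near-boundary queries of every randomized adaptive algorithm, for smooth classifiers and for linear classifiers on a bounded domain. Part of the bound is independent of the total budget.
- We match the bound for smooth classifiers in high dimension, given a start within $60^\circ$ of the normal. For estimating the normal this holds at every curvature. For finding a near-optimal adversarial example it holds for curvature between $1/d$ and a small constant.
- We show that an arbitrary classifier in a random orientation forces at least one near-boundary query, provided that queries are bounded and adversarial examples are hard to guess.
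- We show that the two countermeasures can conflict: answering "unknown" can reduce the number of near-boundary queries needed to estimate the normal.

**Roadmap.** Section II reviews earlier work. Section III defines the model and states the main theorem. Section IV develops the lower bounds and Section V the matching algorithm. Section VI discusses limitations. All proofs are in the appendix.

## II. Related work

### A. Decision-based attacks and defenses

Boundary Attack [2], HopSkipJumpAttack [1] and Sign-OPT [3] aim at small distortion with few queries in total. Głuch and Urbanke [4] bound that total from below by an entropy of the decision boundary. Debenedetti, Carlini and Tramèr [5] charge only for queries that receive a flagged label, and trade many free queries for a few costly ones. Their attacker sees which queries are charged. Ours is charged on both sides of the boundary and cannot see when. Proposition 2 shows that this difference changes the answer.

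Stateful defenses [6], [7] detect queries that are close to each other. Aithal and Li [8] perturb the answers to low-confidence queries. In learning theory, Blum et al. [9] allow unreliable answers near the boundary. We know of no earlier lower bound on the number of near-boundary queries that an attack must make.

### B. Partitions with small surface

A query algorithm partitions the possible classifiers into cells, and avoiding the boundary means lying deep inside one's cell. This links our problem to foams and rounding schemes [10] and to replicable estimation [11]. The closest geometric result is due to Ball, Böröczky and Naor [12]. They show that the least isoperimetric quotient of a $d$-dimensional polytope with $N$ facets is of order $\max\{\sqrt d,\ d/\sqrt{1+\log(N/d)}\}$.

These results suggest the scale at which the first near-boundary query appears. They do not count such queries for wider bands, where the term $\beta^2$ takes over. They also do not produce a partition from label queries to a curved boundary.

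Our algorithm borrows two ideas. Rescaling around the current normal is the localization used in margin-based active learning [13]. Describing a vector by random directions that are exceptionally correlated with it is used in lossy compression [14].

## III. A framework for counting near-boundary queries

### A. The model

As in [1], a score $S:\mathbb R^d\to\mathbb R$ is positive exactly on the adversarial inputs. A query at $x$ reveals only whether $S(x)>0$. We place the original input at $x^\star=0$, give the attacker a boundary point $x_0$, and scale so that $\|x_0\|=1$. All norms are Euclidean.

Let $\mathcal S(L)$ be the class of scores with $L$-Lipschitz gradient such that
$$S(x_0)=0,\qquad \|\nabla S(x_0)\|=1,\qquad \langle\nabla S(x_0),x_0\rangle\ge\tfrac12 .$$
The last quantity is the angular measure $r(x_0,x^\star)$ of [1]. We consider two tasks.

- **Direction task.** Output a unit vector $u$ with $\langle u,\nabla S(x_0)\rangle\ge1-\varepsilon$. This is the estimation problem behind Theorem 2 of [1].
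- **Attack task.** Output $\hat x$ with $S(\hat x)>0$ and $\|\hat x\|\le(1+\varepsilon)D$, where $D=\inf\{\|x\|:S(x)>0\}$.

The output is not counted as a query. A query $x$ is *near* if $|S(x)|\le\gamma$, where $\gamma>0$, and $H$ denotes the number of near queries. The attacker knows $L$ and $\gamma$ but is not told which queries are near.

For either task, let $h^\star$ be the least integer $h\ge0$ with the following property. Some randomized algorithm makes at most $N$ queries and, for every $S\in\mathcal S(L)$, succeeds with $H\le h$ with probability at least $2/3$. If there is no such $h$, put $h^\star=\infty$. Thus $h^\star$ is the smallest allowance of near queries that lets an attacker through.

The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### B. The optimal count

Define
$$\beta=\frac{\gamma L\sqrt d}{\varepsilon},\qquad M=\log\Big(e+\frac Nd\Big),\qquad \Psi=d\,\min\Big\{\log\frac1\varepsilon,\ \log\Big(1+\beta^2+\frac\beta{\sqrt M}\Big)\Big\}.$$

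**Theorem 1.** *There are positive universal constants $c,C,d_0,L_0$ such that the following holds for $0<\varepsilon\le10^{-4}$.*

*(a) For all $d\ge2$ and all $N$, we have $h^\star\ge c\Psi-1$. This holds for the direction task with any $L>0$, and for the attack task with $0<L\le1$.*

*(b) If $d\ge d_0$, $\varepsilon\ge2^{-d}$ and $N\ge Cd\log(1/\varepsilon)$, then $h^\star\le C\Psi$. This holds for the direction task with any $L>0$, and for the attack task with $1/d\le L\le L_0$.*

See Appendices C and F for the proof. The condition on $N$ is necessary up to its constant, since neither task can be solved with fewer queries.

Because $h^\star$ is an integer, the theorem also says when the band can be avoided entirely. Under the conditions of part (b), the widest avoidable band has
$$\gamma\asymp\frac\varepsilon L\cdot\frac{\sqrt{\min\{d,M\}}}{d^{3/2}} .$$
For fixed $\varepsilon$ and $L$, this is $d^{-3/2}$ with a linear budget and $d^{-1}$ with an unlimited one. Table I lists further cases. At $\gamma\asymp1/d$, where every probe of HopSkipJumpAttack can be near, a linear budget already brings the count down to $\sqrt d$.

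**Table I.** Order of $h^\star$ for fixed admissible $\varepsilon$ and $L$, as $d\to\infty$.

| Band $\gamma$ | $N=Cd\log(1/\varepsilon)$ | $N=d^2$ | $N\ge e^d$ |
|---|---|---|---|
| $d^{-3/2}$ | $O(1)$ | $0$ | $0$ |
| $d^{-1}$ | $\sqrt d$ | $\sqrt{d/\log d}$ | $O(1)$ |
| $d^{-3/4}$ | $d^{3/4}$ | $d^{3/4}/\sqrt{\log d}$ | $\sqrt d$ |
| $d^{-1/2}$ | $d$ | $d$ | $d$ |

## IV. A lower bound based on random stopping

### A. Halfspace queries

Call a distribution on $\mathbb R^n$ *strongly log-concave* if its density is $e^{-\|g\|^2/2-V(g)}$ for a convex function $V:\mathbb R^n\to(-\infty,\infty]$.

**Theorem 2.** *Let $G$ have a strongly log-concave law $\mu$, and let $0<b\le1$ and $I>0$. A randomized algorithm adaptively chooses at most $N$ affine functions $\ell$ with $\|\nabla\ell\|\le1$, and learns for each whether $\ell(G)>0$. It then outputs a set $E$ with $\mu(E)\le e^{-2I}$. Suppose that, with probability at least $1/2$, both $G\in E$ and at most $h$ queries have $|\ell(G)|\le b$. Then*
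$$h+1\ \ge\ cI\Big(b^2+\frac b{\sqrt{\log(e+N/I)}}\Big).$$

The proof compares the entropy of each answer with the probability that the query is near. Such a comparison alone bounds only the expected count. That is not enough, because an attacker might concentrate its near queries on a rare event. We also cannot condition on which queries were near, since that information helps the attacker (Section V-C).

Instead we stop the algorithm at random. The probability of surviving a query is chosen to be a log-concave function of its margin. The posterior of a surviving run is then still strongly log-concave, and isoperimetry applies at every step. See Appendix B for details.

### B. Smooth and linear classifiers

Theorem 1(a) follows by tilting a hyperplane through an angle of order $\alpha$ inside a disc of radius of order $\alpha/L$. Labels are then halfspace queries about the tilt. Queries outside the disc reveal nothing.

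A bounded input domain has the same effect as curvature. The next result concerns linear classifiers and any approximation factor $\Gamma$. Here we drop the normalization $\|x_0\|=1$.

**Corollary 1.** *Let $d\ge2$, $r>0$, $\Gamma\ge1$ and $\|x_0\|\ge2\Gamma r$. Let $G$ be standard Gaussian in $x_0^\perp$, and let*
$$S(x)=r\Big(\frac{\langle x_0,x\rangle}{\|x_0\|^2}-1\Big)+\frac{\langle G,x\rangle}{\sqrt d},$$
*so that $S(x_0)=0$ and $D\le r\sqrt d/\|G\|$. Suppose that an attack makes at most $N$ queries, all of norm at most $R$. Suppose that with probability at least $1/2$ it finds an adversarial example of norm at most $\Gamma r$ and has $H\le h$. Then, with $b=\min\{1,\gamma\sqrt d/R\}$,*
$$h+1\ \ge\ \frac{cd}{\Gamma^2}\Big(b^2+\frac b{\sqrt{\log(e+N\Gamma^2/d)}}\Big).$$

For images in a unit cube we may take $R=\sqrt d$. When $\gamma\le1$, this gives $h+1\ge cd\gamma^2/\Gamma^2$ whatever the total budget.

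For narrow bands, the attacker needs randomness.

**Proposition 1.** *Under the conditions of Theorem 1(a), suppose that a deterministic algorithm solves either task for every $S\in\mathcal S(L)$. Then, for every $\gamma>0$, it has $H\ge d-1$ for some $S\in\mathcal S(L)$.*

Both statements are proved in Appendix C.

### C. Extension to arbitrary classifiers

The need for at least one near query does not depend on the shape of the boundary.

**Theorem 3.** *Let $d\ge4$ and let $\mathcal A\subset\mathbb R^d$ be a Borel set. Let the adversarial region be $U\mathcal A$, where $U$ is a uniformly random rotation fixing $x_0$. Suppose that $\mathbb P(x\in U\mathcal A)\le q\le1/2$ whenever $\|x\|\le\rho$. Consider an attack that makes finitely many queries, all of norm at most $R$. The probability that it finds an adversarial example of norm at most $\rho$, with every query farther than $\gamma$ from the boundary of $U\mathcal A$, is at most*
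$$\exp\Big(-c\min\Big\{1,\frac{\gamma\sqrt d}R\Big\}\sqrt{\log(1/q)}\Big).$$

If $q=e^{-\Omega(d)}$, an attack with constant success probability must therefore come within $O(R/d)$ of the boundary. See Appendix D for the proof.

## V. A matching algorithm based on rare labels

### A. Estimating a direction away from the boundary

HopSkipJumpAttack centers its probes on the boundary. We center ours on the order of $t$ standard deviations away, so that positive labels are rare, and we average the probes that receive them.

Informally, each positive label carries about $t^2$ nats of information. If the band has width $b\le1/t$, about $bt$ near queries occur per positive label. Collecting $d$ nats then costs $db/t$ near queries. The budget limits $t$ to about $\sqrt M$, and the band limits it to $1/b$. These two limits give the two terms of Theorem 2.

Fix $\eta=10^{-4}$. In the algorithm, each $Z$ is a fresh sample from $N(0,I_d)$.

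> **Algorithm 1: Rare-Label Estimate**
>
> **Require:** Label access to $f$, a unit vector $u$, a parameter $t$.
>
> 1. *(Offset search.)* Start with the interval $[-3\sqrt d,3\sqrt d]$. While its length $\Delta$ exceeds $t$, query $\lceil d/\Delta^2\rceil$ points $Z+\tau u$, where $\tau$ is its midpoint. If more than half are positive, discard the top quarter of the interval. Otherwise discard the bottom quarter.
> 2. Set $\tau$ to the left endpoint of the final interval minus $3t$. Set $k=\lceil d/(\eta t)^2\rceil$.
> 3. *(Sampling.)* Query points $Z+\tau u$ until $k$ are positive. Let $\bar Z$ be the mean of the corresponding $k$ vectors $Z$.
> 4. Output $\hat w=\bar Z/\|\bar Z\|$.
>
> Abort if Step 3 needs more than $\lceil ke^{10t^2}\rceil$ queries, or if any query would have norm above $10\sqrt d$.

**Theorem 4.** *There is a universal constant $t_0\ge1$ such that the following holds. Let $u,w$ be unit vectors with $\langle u,w\rangle\ge1/\sqrt5$. Suppose that $|f(0)|\le\sqrt d/2$, and that $f-\langle w,\cdot\rangle$ is $\eta$-Lipschitz on the ball of radius $10\sqrt d$ about the origin. Let $t_0\le t\le\sqrt d/5$.*

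*Then Algorithm 1 makes at most $Cde^{10t^2}$ queries, of which at most $Cd/t^2$ are positive. On an event $\mathcal E$ of probability at least $1-Ce^{-cd}$, it returns $\hat w$ with $\|\hat w-w\|\le1/20$. For every $0<b\le1/t$, the number $H_b$ of queries with $|f|\le b$ satisfies*
$$\mathbb E[H_b\mathbf 1_{\mathcal E}]\le Cdb/t .$$

See Appendix E for the proof.

### B. The complete algorithm

Each stage halves a bound on the angular error. It compresses the probes along the current estimate of the normal, so that the remaining error appears as a constant angle, and then calls Algorithm 1.

Let $\theta_j=2^{-j}$, and let $J$ be the least integer with $\theta_J^2\le\varepsilon/12$. Set
$$\sigma_j=\frac{\eta\theta_j}{40L\sqrt d},\qquad b_j=\frac{2\gamma}{\sigma_j\theta_j},\qquad t_j=\max\Big\{t_0,\ \min\Big\{\frac1{b_j},\frac{2^{j-J}\sqrt M}5,\frac{\sqrt d}5\Big\}\Big\}.$$

> **Algorithm 2: Rare-Label Attack**
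>
> Set $u_0=x_0$. For $j=0,1,\dots,J$:
>
> 1. *(Boundary search.)* For the direction task, set $\hat x_j=x_0$. For the attack task, search for the boundary on $\{su_j:0\le s\le3\}$ by bisection, taking each query uniformly from the middle third of the current interval. Stop when its length is at most $\theta_j^2$, and let $\hat x_j$ be its outer endpoint.
> 2. If $j=J$, output $u_J$ for the direction task or $\hat x_J$ for the attack task.
> 3. *(Direction estimation.)* Let $A_j=I_d-(1-\theta_j)u_ju_j^\top$. Run Algorithm 1 on $v\mapsto S(\hat x_j+\sigma_jA_jv)$ with $u_j$ and $t_j$, obtaining $\hat w$.
> 4. Set $u_{j+1}=A_j^{-1}\hat w/\|A_j^{-1}\hat w\|$.

The probes spread over a radius of order $\theta_j/L$, which does not depend on the dimension. By comparison, the bias bound in Theorem 2 of [1] certifies an angle $\theta$ only at radii of order $\theta/(Ld)$ or less.

### C. Announcing the band

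Suppose now that the model answers "unknown" to every near query. The attacker can treat this answer as the rare label.

**Proposition 2.** *In this model, let $d\ge d_0$, $2^{-d}\le\varepsilon\le10^{-4}$, $\gamma\le c\varepsilon/L$ and $t_0\le t\le\sqrt d/5$. The direction task can be solved with probability at least $2/3$ using $Cde^{10t^2}\log(1/\varepsilon)$ queries, of which at most $Cd\log(1/\varepsilon)/t^2$ are near.*

See Appendix F for the proof. As an example, fix $\varepsilon$ and $L$, and take $\gamma=d^{-1/2}$ and $N=d^2$. A silent monitor forces $\Omega(d)$ near queries by Theorem 1. Once the band is announced, $O(d/\log d)$ suffice.

## VI. Discussion

The weakness identified in [1] cannot be designed away. For fixed accuracy and curvature, a band of width $d^{-1/2}$ receives $\Omega(d)$ queries from every successful attack in the worst case, however many other queries it makes. For narrower bands, Theorem 1 gives the best possible saving.

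The results have several limits. The constants in the upper bound are very large, so Algorithm 2 establishes a rate and is not offered as a practical attack. We report no experiments. For the attack task, the bounds are shown to match only for $1/d\le L\le L_0$. We do not model honest users, whose rate of low-confidence queries determines which values of $\gamma$ and $h$ a defender can afford. Finally, an attacker with many accounts learns something from each closure. That setting lies between the silent and announced models, and we leave it open.

## Appendix: Proofs

### A. Standard facts

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Write $E^s$ for the open $s$-neighborhood of a set $E$.

*Isoperimetry* [15], [16]. For a strongly log-concave $\mu$ and $s>0$,
$$\mu(E^s)\ge\Phi\big(\Phi^{-1}(\mu(E))+s\big).\tag{1}$$
The group $SO(n)$ with the Hilbert–Schmidt geodesic distance has Ricci curvature $(n-2)/4$ [17]. By [15], its Haar measure satisfies (1) with $s\sqrt{n-2}/2$ in place of $s$ on the right.

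*Shifts.* By the Neyman–Pearson lemma, as in [18], every Borel set $E$ and vector $v$ satisfy
$$\mathbb P(Z+v\in E)\le\Phi\big(\Phi^{-1}(\mathbb P(Z\in E))+\|v\|\big).\tag{2}$$

*Concentration* [19]. If $F$ is $\kappa$-Lipschitz and $s\ge0$, then
$$\mathbb P\big(F(Z)-\mathbb EF(Z)\ge s\big)\le e^{-s^2/(2\kappa^2)}.\tag{3}$$

*Tails.* For $x\ge-1$ we have $\varphi(x)/\Phi(-x)\asymp2+x$. For $p=\Phi(-a)\le1/2$ we have $\sqrt{\log(1/p)}\asymp1+a$. Integrating the first estimate over $[a-s,a]$ gives
$$\Phi\big(\Phi^{-1}(p)+s\big)\ge p\exp\big(cs\sqrt{\log(1/p)}\big)\qquad(0<p\le\tfrac12,\ 0\le s\le1).\tag{4}$$

*Angles.* For a unit vector $u$, put $P_uv=v/\langle u,v\rangle$. If $v,v'$ are unit vectors with positive inner product with $u$, then
$$\sin\angle(v,v')\le\|P_uv-P_uv'\|\le\frac{\|v-v'\|}{\langle u,v\rangle\langle u,v'\rangle}.\tag{5}$$
The first inequality holds because $\|P_uv\|\ge1$. For the second, the triangle with vertices $0,P_uv,P_uv'$ has area $\sin\angle(v,v')/(2\langle u,v\rangle\langle u,v'\rangle)$, and its height from $0$ is at least one.

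### B. Proof of Theorem 2

We may assume $I\ge3$, since otherwise the claim holds for small $c$. Fix a random seed for which the event in the theorem has probability at least $1/2$. The algorithm is now a binary tree. We delete queries with constant $\ell$, whose answers are known in advance.

**The stopped run.** Put
$$\lambda=\frac1{10(h+1)},\qquad W(s)=\exp\big(-\lambda\max\{0,1-s/b\}\big).$$
After each query $\ell$ is answered, stop the run with probability $1-W(|\ell(G)|)$, using independent coins. A run in which at most $h$ queries have $|\ell(G)|\le b$ survives with probability at least $e^{-\lambda h}$. Hence
$$\mathbb P(\text{the run survives and }G\in E)\ge\tfrac12e^{-1/10}\ge0.45.\tag{6}$$

Let $\omega_v$ be the probability of reaching node $v$ without being stopped. We consider only nodes with $\omega_v>0$. Let $\mu_v$ be the law of $G$ given this event. Suppose the path to $v$ has queries $\ell_i$ and answers $y_i\in\{\pm1\}$. Up to null sets,
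$$\frac{d\mu_v}{d\mu}(g)\ \propto\ \prod_i\mathbf 1\{y_i\ell_i(g)\ge0\}\,W\big(y_i\ell_i(g)\big).$$
Every factor is log-concave, so $\mu_v$ is strongly log-concave.

**One query.** Let $v$ be an internal node with query $\ell$. Let $p_v\le1/2$ be the $\mu_v$-probability of its less likely answer, and let $e_v$ be the entropy of the answer. Let $\kappa_v$ be the conditional probability of being stopped at $v$.

Suppose that $p_v>0$, and put $s_v=\log(1/p_v)$. Then $e_v\le p_v(s_v+1)\le3p_vs_v$. Enlarge the halfspace of the less likely answer by $b/2$. Every added point has $|\ell|\le b/2$, and at such a point the stopping probability is at least $1-e^{-\lambda/2}\ge\lambda/3$. By (1) and (4),
$$\kappa_v\ge\frac\lambda3\,p_v\big(e^{cb\sqrt{s_v}}-1\big).$$
Since $e^x-1\ge x^2/2$ for $x\ge0$, we obtain
$$e_v\le\frac{C\kappa_v}{\lambda b^2}.\tag{7}$$
Now fix $s>0$. If $s_v\le s$, we use $e^x-1\ge x$. If $s_v>s$, we use $3s_ve^{-s_v}\le3e^{-s/2}$. In both cases,
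$$e_v\le\frac{C\sqrt s}{\lambda b}\,\kappa_v+3e^{-s/2}.\tag{8}$$
Both bounds are trivial when $p_v=0$.

**Total information.** Let $X$ be the sum of $\log(1/\mu_v(\text{answer at }v))$ over the queries answered in the stopped run. Then $X\ge0$ and $\mathbb EX=\sum_v\omega_ve_v$, where the sum runs over internal nodes.

For a surviving run, $X$ is determined by the leaf. The values $e^{-X}$ sum to at most one over the leaves, so at most $e^I$ leaves have $X\le I$. The output sets of these leaves have total $\mu$-measure at most $e^{-I}\le0.05$. With (6), this gives $\mathbb P(X>I)\ge0.4$, and so
$$\sum_v\omega_ve_v\ge0.4\,I .$$

A run is stopped at most once and has at most $N$ queries. Thus $\sum_v\omega_v\kappa_v\le1$ and $\sum_v\omega_v\le N$. Summing (7) gives $0.4I\le C/(\lambda b^2)$. Summing (8) with $s=2\log(e+15N/I)$ gives $0.2I\le C\sqrt s/(\lambda b)$. Since $1/\lambda=10(h+1)$, the theorem follows. ∎

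### C. Proofs of Theorem 1(a), Corollary 1 and Proposition 1

**The hard classifiers.** Let $n=d-1$, and write $x=sx_0+y$ with $y\perp x_0$. Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. We use the same radial profile in every dimension. For $0<\alpha\le1$ and $g\perp x_0$ with $\|g\|\le\sqrt3\alpha$, define
$$S_g(x)=\frac{s-1+\chi(y/R)\langle g,y\rangle}{\|x_0+g\|},\qquad R=\frac{C_1\alpha}L .$$
The Hessian of the numerator in $y$ is
$$R^{-2}\langle g,y\rangle\nabla^2\chi+R^{-1}\big(g\nabla\chi^\top+\nabla\chi\,g^\top\big),$$
whose operator norm is at most $C\|g\|/R$. Choose the universal constant $C_1\ge2$ so that this is at most $L$. The gradient at $x_0$ is $\nu_g=(x_0+g)/\|x_0+g\|$, and $\langle\nu_g,x_0\rangle\ge1/2$. Hence $S_g\in\mathcal S(L)$.

**One output suits few classifiers.** Suppose that one unit vector solves the direction task for both $g$ and $g'$. Then $\|\nu_g-\nu_{g'}\|\le2\sqrt{2\varepsilon}$, and (5) with $u=x_0$ gives
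$$\|g-g'\|\le12\sqrt\varepsilon .\tag{9}$$

The same holds for the attack task when $L\le1$. The point $(x_0+g)/\|x_0+g\|^2$ has $\|y\|\le R$, so it lies on the boundary. Since $S_g$ increases with $s$, we get $D\le1/\|x_0+g\|$. Given a successful output $\hat x=sx_0+y$, put $x'=sx_0+\chi(y/R)y$. Then
$$\langle x',x_0+g\rangle>1,\qquad\|x'\|\le\|\hat x\|\le\frac{1+\varepsilon}{\|x_0+g\|}.$$
So $x'/\|x'\|$ solves the direction task, and it is computed from $\hat x$ without knowledge of $g$.

**Proof of Theorem 1(a).** Put
$$\Lambda=\min\{1/\varepsilon,\ \max\{10^4,\beta\}\}\ge10^4,\qquad\alpha=\sqrt{\Lambda\varepsilon}\le1 .$$
Let $g=\alpha G/\sqrt n$, where $G$ is standard Gaussian in $x_0^\perp$ conditioned on $\|G\|^2\le3n$. This law is strongly log-concave. The conditioning event has probability at least $2/3$.

By (9), the values of $G$ for which a given output succeeds lie in a ball of radius $12\sqrt{n/\Lambda}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. These values therefore have probability at most
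$$\tfrac32\big(12\sqrt{e/\Lambda}\big)^n\le\big(30/\sqrt\Lambda\big)^n\le\Lambda^{-n/8}.\tag{10}$$
We may thus take $I=(n/16)\log\Lambda$.

For a query $x$, let $\ell(G)$ be the numerator of $S_g(x)$ multiplied by $\sqrt n/(2R\alpha)$. This function is affine, has $\|\nabla\ell\|\le1$, and has the sign of $S_g(x)$. The query is near whenever $|\ell(G)|\le b$, where
$$b=\min\Big\{1,\frac{\gamma L\sqrt n}{2C_1\Lambda\varepsilon}\Big\}\ge c\min\{1,\beta\}.$$

Now apply Theorem 2. If $\beta\le1$, then $I\asymp d$, and
$$h^\star+1\ge cd\big(\beta^2+\beta/\sqrt M\big)\ge c\Psi .$$
If $\beta>1$, then $h^\star+1\ge cd\log\Lambda$, whereas
$$\Psi\le d\min\{\log(1/\varepsilon),\log(3\beta^2)\}\le3d\log\Lambda .\qquad∎$$

The bound (10) also holds with $\Lambda=1/\varepsilon$. A tree of depth $N$ has at most $2^N$ leaves, so either task requires $2^N\varepsilon^{n/8}\ge2/3$. This justifies the remark on the budget after Theorem 1.

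**Proof of Corollary 1.** An adversarial point $\hat x$ with $\|\hat x\|\le\Gamma r$ must satisfy $\langle G,\hat x\rangle>r\sqrt d/2$. For fixed $\hat x$, this has probability at most $e^{-d/(8\Gamma^2)}$. Apply Theorem 2 with $I=d/(16\Gamma^2)$ and $\ell(G)=S(x)\sqrt d/R$. ∎

**Proof of Proposition 1.** Take $\alpha=1$ and run the algorithm on $S_0$. Each answer imposes a strict or weak linear inequality on $g$. Let $Q\subset x_0^\perp$ be the convex set that these inequalities define. It contains $0$.

By (9), every $g\in Q$ with $\|g\|\le\sqrt3$ has $\|g\|\le0.12$. By convexity, all of $Q$ lies in this smaller ball. The closure of $Q$ is therefore a bounded polytope, defined by the corresponding weak inequalities. At least $n$ of them are tight at a vertex. For $g\in Q$ close enough to that vertex, the algorithm makes the same queries, and at least $n$ of them are near. ∎

### D. Proof of Theorem 3

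Fix the seed, and let $\mu$ be Haar measure on $SO(d-1)$. For each finite transcript $\pi$, let $E_\pi$ be the set of rotations for which the attack produces $\pi$, succeeds, and stays farther than $\gamma$ from the boundary. The transcript determines the output, so $\mu(E_\pi)\le q$.

Let $U\in E_\pi$, and let $U'$ be at geodesic distance less than $\gamma/R$ from $U$. Each query $x$ of $\pi$ satisfies $\|U^{-1}x-U'^{-1}x\|<\gamma$, so it has the same label under both rotations. Hence $U'$ also produces $\pi$. The sets $E_\pi^{\gamma/R}$ are therefore disjoint.

Put $b=\min\{1,\gamma\sqrt{d-3}/(2R)\}$. Isoperimetry on $SO(d-1)$ and (4) give
$$1\ge\sum_\pi\mu\big(E_\pi^{\gamma/R}\big)\ge\exp\big(cb\sqrt{\log(1/q)}\big)\sum_\pi\mu(E_\pi).$$
Averaging over the seed completes the proof. ∎

### E. Proof of Theorem 4

**Query counts.** The lengths $\Delta$ decrease geometrically and lie in $(t,6\sqrt d]$. So Step 1 has $O(\log d)$ rounds and makes at most $\sum_\Delta37d/\Delta^2\le Cd/t^2$ queries. Also $k\le Cd/t^2$. This proves the two deterministic bounds.

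Extend $f-\langle w,\cdot\rangle$ from the ball to $\mathbb R^d$ by composing it with the projection onto the ball. The extension is $\eta$-Lipschitz. We analyze the run on the extended $f$ with no aborts, of which the actual run is an initial segment.

We always have $|\tau|\le6\sqrt d$. A query can therefore leave the ball only if $\|Z\|>4\sqrt d$, which has probability at most $e^{-9d/2}$ by (3). The actual run has at most $Cde^{0.4d}$ queries, so it aborts for this reason with probability at most $Ce^{-d}$.

**Probability of a near query.** For $s\ge0$ we have $f(v+sw)\ge f(v)+(1-\eta)s$. Fix $\tau$, put $F=f(Z+\tau u)$, and define $a$ by $\mathbb P(F>0)=\Phi(-a)$. A shift of $Z$ by $2bw$ takes $\{F\ge-b\}$ into $\{F>0\}$, and takes $\{F>0\}$ into $\{F>b\}$. Two applications of (2) give
$$\mathbb P(|F|\le b)\le\Phi(-a+2b)-\Phi(-a-2b)\le\min\big\{2b,\ 4b\,\varphi(a)e^{2b|a|}\big\}.\tag{11}$$
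In particular, Step 1 contributes at most $Cdb/t^2$ to $\mathbb EH_b$.

**Offset search.** Let $m(\tau)=\mathbb Ef(Z+\tau u)$. Its difference quotients lie in $[0.4,1.1]$, and $|m(0)|\le|f(0)|+\eta\sqrt d\le\sqrt d$. Its root thus lies in the initial interval.

A round can discard the root only if the root is at least $\Delta/4$ from the midpoint $\tau$. In that case $|m(\tau)|\ge\Delta/10$. By (3), each label then disagrees with the sign of $m(\tau)$ with probability at most $e^{-\Delta^2/250}$. Let $B=\lceil d/\Delta^2\rceil$ and $t_0\ge30$. At least half of the $B$ labels disagree with probability at most
$$2^Be^{-B\Delta^2/500}\le e^{-d/1000}.$$
So the final interval contains the root with probability at least $1-Ce^{-cd}$. From now on we condition on such an outcome of Step 1.

The value of $\tau$ in Step 2 lies between $3t$ and $4t$ below the root. Hence $T=-m(\tau)$ satisfies $t\le T\le4.4t$.

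**Near queries during sampling.** Let $p=\Phi(-a)$ be the probability of a positive label in Step 3. By (3), we have $p\le1/2$ and $\mathbb P(F>-T-3)\ge1/2$. A shift by $(T+3)w/(1-\eta)$ takes the latter event into $\{F>0\}$. By (2), for large $t_0$,
$$0\le a\le\frac{T+3}{1-\eta}\le(1+2\eta)T,\qquad p\ge e^{-(1+3\eta)^2T^2/2}.$$
We have $bt\le1$, $a\le5t$ and $\varphi(a)\le Ctp$. So (11) gives $\mathbb P(|F|\le b)\le Cbtp$. Step 3 takes $k/p$ queries in expectation. By Wald's identity, it contributes at most $Ckbt\le Cdb/t$ to the expected count.

**Accuracy.** Let $B'=\lceil ke^{(1+4\eta)^2T^2/2}\rceil$. This is at most the cap $\lceil ke^{10t^2}\rceil$. For large $t_0$,
$$B'p\ge ke^{\eta T^2}\ge\max\{2k,d\}.$$
By the Chernoff bound, the first $B'$ samples include $k$ positives except with probability $e^{-d/8}$.

Define $\zeta(Z)=f(Z+\tau u)-\langle w,Z\rangle+T$. This function is $\eta$-Lipschitz and has mean zero. Put $s=(1+5\eta)T$. For a fixed set $K$ of $k$ indices, (3) shows that each of the inequalities
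$$\Big\|\frac1k\sum_{i\in K}Z_i\Big\|\le\sqrt{\frac dk}+s,\qquad\frac1k\sum_{i\in K}\zeta(Z_i)\le\eta s\tag{12}$$
fails with probability at most $e^{-ks^2/2}$. Moreover, for large $t_0$,
$$\binom{B'}ke^{-ks^2/2}\le\Big(\frac{eB'}k\Big)^ke^{-ks^2/2}\le e^{k(2-\eta T^2)}\le e^{-k\eta^2T^2}\le e^{-d}.$$
So with probability at least $1-2e^{-d}$, (12) holds for every $k$-subset of the first $B'$ samples.

Apply (12) to the first $k$ positives. Each of them satisfies $\langle w,Z_i\rangle>T-\zeta(Z_i)$, and $\sqrt{d/k}\le\eta T$. Therefore
$$\langle w,\bar Z\rangle\ge(1-2\eta)T,\qquad\|\bar Z\|\le(1+6\eta)T .$$
It follows that $\langle w,\hat w\rangle\ge1-8\eta$ and $\|\hat w-w\|\le4\sqrt\eta<1/20$. We take $\mathcal E$ to be the intersection of all the good events above. ∎

### F. Proofs of Theorem 1(b) and Proposition 2

Take $L_0=\eta/320$. For the direction task, let $z=x_0$. For the attack task, let $z$ be a point of $\{S\ge0\}$ nearest to the origin. In both cases put $\nu=\nabla S(z)/\|\nabla S(z)\|$.

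In the attack task, $S(0)\le-1/2+L/2$, and $\nabla S$ is within $2L$ of $\nabla S(x_0)$ on the unit ball. It follows that $1/3\le\|z\|\le1$ and $\|\nabla S(z)\|\ge1-2L$. Since this gradient is nonzero, $\|z\|=D$, and the Lagrange condition gives $z=D\nu$.

We show by induction that, as long as the events $\mathcal E$ of Theorem 4 occur,
$$\langle u_j,\nu\rangle>0\quad\text{and}\quad\tan\angle(u_j,\nu)\le2\theta_j .\tag{13}$$
For $j=0$ this says that $\langle x_0,\nu\rangle\ge1/\sqrt5$. The inner product is at least $1/2$ in the direction task, and at least $(1/2-2L)/(1+2L)$ in the attack task. Now assume (13) at stage $j$, and drop the index.

**Boundary search in the attack task.** On $[0,3]$, the derivative of $s\mapsto S(su)$ lies between $(1-2L)/\sqrt5-4L\ge1/3$ and $2$. The ray meets the tangent plane at $z$ at the parameter
$$s_1=D/\langle u,\nu\rangle\le D\sqrt{1+4\theta^2},$$
and $\|s_1u-z\|\le2\theta$. Thus $|S(s_1u)|\le2L\theta^2$, and the unique root in $[0,3]$ is within $6L\theta^2$ of $s_1$. The search therefore returns $\hat x$ with
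$$0<S(\hat x)\le2\theta^2,\qquad\|\hat x-z\|\le4\theta,\qquad\|\hat x\|\le D+4\theta^2 .\tag{14}$$

The search makes $O(j+1)$ queries, which is $O(d)$ because $\varepsilon\ge2^{-d}$. The near points of the segment form an interval of length at most $6\gamma$. When the current interval has length $\Delta$, the query is thus near with probability at most $18\gamma/\Delta$. The lengths exceed $\theta^2$ and shrink by a factor of at least $3/2$ at each step. Since $L\ge1/d$, the expected number of near queries is at most
$$C\min\{d,\ \gamma/\theta_j^2\}\le Cd\min\{1,\ b_j/\sqrt d\}.\tag{15}$$

**Direction estimation.** Define
$$f(v)=\frac{S(\hat x+\sigma Av)}{\sigma\|A\nabla S(z)\|},\qquad w=\frac{A\nu}{\|A\nu\|}.$$
The positive denominator does not affect the labels. We have $\|A\|\le1$ and $\|A\nabla S(z)\|\ge\theta/2$. By (13), $\tan\angle(u,w)\le2$, so $\langle u,w\rangle\ge1/\sqrt5$. For $\|v\|\le10\sqrt d$,
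$$\|\nabla f(v)-w\|\le\frac{2L}\theta\big(\|\hat x-z\|+10\sigma\sqrt d\big)=\frac{2L}\theta\|\hat x-z\|+\frac\eta2 .$$
In the direction task, $\hat x=z$ and $f(0)=0$. In the attack task, (14) bounds the right side by $8L+\eta/2\le\eta$, and gives $|f(0)|\le160L\sqrt d/\eta\le\sqrt d/2$. So Theorem 4 applies in both cases, provided that $d_0\ge25t_0^2$. Every near query has $|f|\le b_j$.

On $\mathcal E$, the upper bound in (5) gives $\|P_u\hat w-P_uw\|\le1/3$. We also have the identity $P_u(A^{-1}v)-u=\theta(P_uv-u)$. Hence
$$\|P_uu_{j+1}-P_u\nu\|\le\theta/3 .$$
Both points have norm at least one, so their angle is acute. By (5), its sine is at most $\theta/3$, so its tangent is at most $\theta=2\theta_{j+1}$. This proves (13) at stage $j+1$.

**Correctness.** Since $J=O(d)$, all stages succeed with probability at least $5/6$ when $d_0$ is large. Call this event $\mathcal G$. On $\mathcal G$ we have $\langle u_J,\nu\rangle\ge1-2\theta_J^2\ge1-\varepsilon$. In the attack task, (14) gives $S(\hat x_J)>0$ and $\|\hat x_J\|\le D+\varepsilon/3\le(1+\varepsilon)D$.

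**Total queries.** A stage with $t_j=t_0$ makes $O(d)$ queries. If $t_j>t_0$, then $2^{J-j}\le\sqrt M$ and $10t_j^2\le M/2$. There are at most $M$ such stages. The total is therefore at most $Cd(J+1+Me^{M/2})$. This is at most $N$ when the constant in the hypothesis on $N$ is large enough.

**Near queries.** Write $i=J-j$, so that $b_j\le C\beta4^{-i}$. If $b_j\le1/t_0$, then $b_j\le1/t_j$, and Theorem 4 bounds the contribution of the estimation step by $Cdb_j/t_j$. If $b_j>1/t_0$, then $t_j=t_0$, and the step makes only $O(d)$ queries. Together with (15), stage $j$ contributes to $\mathbb E[H\mathbf 1_{\mathcal G}]$ at most
$$Cd\min\Big\{1,\ b_j^2+\frac{2^ib_j}{\sqrt M}+\frac{b_j}{\sqrt d}\Big\}\le Cd\min\{1,2^{-i}Y\},\qquad Y=\beta^2+\frac\beta{\sqrt M}+\frac\beta{\sqrt d}.$$
Summing over $0\le i\le J$ gives
$$\mathbb E[H\mathbf 1_{\mathcal G}]\le Cd\min\{\log(1/\varepsilon),\ \log(1+Y)\}.$$

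If $\beta\ge1/\sqrt d$, the last term of $Y$ is at most the first, and the bound is $C\Psi$. If $\beta<1/\sqrt d$, then $\Psi\ge d\beta^2/2$, and the last term adds at most $C\beta\sqrt d\le C\sqrt\Psi$.

By Markov's inequality, with probability at least $2/3$ the algorithm succeeds and $H\le C_2\max\{\Psi,\sqrt\Psi\}$, for a universal $C_2\ge1$. If $\Psi\ge1$, this is the claim. If $\Psi<1$, then $H\le H^2\le C_2^2\Psi$, because $H$ is a nonnegative integer. ∎

**Proof of Proposition 2.** Treat "unknown" as positive. Apart from events of probability zero, this gives label access to $S+\gamma$, which has the same gradient as $S$. Run the direction version of Algorithm 2 on $S+\gamma$, with every $t_j$ equal to $t$.

The only change in the proof of correctness is that $f(0)$ is no longer zero. We have $|f(0)|\le b_j\le C\beta\le\sqrt d/2$ by the assumption on $\gamma$, so Theorem 4 still applies. Every near query is now positive. Each of the $J=O(\log(1/\varepsilon))$ stages thus makes at most $Cde^{10t^2}$ queries, of which at most $Cd/t^2$ are near. ∎
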